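# Sharp Tail Conditions for Beta-Stacy Inference in M/G/1 Queueing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far Bayesian inference for the stable M/G/1 queue extends to continuous service time distributions $G_0$ with unbounded support. The prior is a beta-Stacy process with a continuous positive precision $c$ and a prior guess $H$ that has a continuous positive density and a finite mean. The plug-in estimator of the waiting time transform attains the rate $n^{-1/2}$ at every such $G_0$ of finite variance if and only if $\int c\,dH<\infty$ and $c(t)\int_t^\infty s\,dH(s)=O(t)$. In that case credible bands are asymptotically exact. The criterion excludes all priors with $c(1-H)$ bounded away from zero, as assumed by von Rohrscheidt and Wichelhaus (2017). For an exponential guess, constant $c(1-H)$ and $G_0$ of finite variance, the posterior and sampling limits agree if and only if $1-G_0(t)=o(t^{-3})$. We also construct a prior that satisfies the hypotheses of their consistency theorem, but whose posterior becomes certain that a stable M/M/1 queue is unstable.

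## 1 Introduction

Statistics for queues has to pass from what is easily recorded, inter-arrival and service times, to what matters, such as waiting times. Early Bayesian treatments were parametric, cf. Armero and Bayarri (1994). Pitts (1994) studied a nonparametric frequentist estimator of the waiting time distribution, and Conti (1999) gave a Bayesian analysis of a discrete-time queue under a Dirichlet prior.

Von Rohrscheidt and Wichelhaus (2017), cited below as RW, carried Conti's approach over to the M/G/1 queue. They give the service time distribution a beta-Stacy prior $BS(c,H)$, and their conditions concern the function $\beta=c(1-H)$. They state posterior consistency when $\beta\ge1$ and $H$ has a finite second moment. For posterior normality they keep $\beta$ away from zero and infinity. They also truncate the service times at a known threshold, leaving open the normality of the untruncated random mean.

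Existing theory does not settle whether this truncation can be removed. For the Dirichlet process, a finite true variance and a finite prior mean suffice for a Bernstein–von Mises theorem for the mean [see Ray and van der Vaart (2021), Section 2.1]. For beta-Stacy priors, Epifani et al. (2003) computed the moments of the random mean, and Dey et al. (2003) proved consistency for the distribution function. Kim and Lee (2004) proved a Bernstein–von Mises theorem on compact intervals. Their examples of slower rates perturb the Lévy density at small jumps and are not beta-Stacy processes.

Posterior bias of other origins is known for smoothing priors [Castillo and Rousseau (2015)] and for Pitman–Yor priors [Franssen and van der Vaart (2022)]. Linero (2026) shows that a random Dirichlet precision can destroy even weak consistency. In contrast, every prior considered here obeys the Bernstein–von Mises theorem on each compact interval, and all failures come from the tail.

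Our aim is to find the exact limits of the method. We work with uncensored data, continuous prior parameters, a prior guess of finite mean, and a continuous true distribution $G_0$ with unbounded support. Write $\bar G_0=1-G_0$. There are three results.

1. **The priors that always work** (Theorem 5.7). Root-$n$ inference for the waiting time transform holds at every stable queue with finite service variance if and only if
$$\int_0^\infty c\,dH<\infty\qquad\text{and}\qquad c(t)\int_t^\infty s\,dH(s)=O(t).$$
No prior with $\inf\beta>0$ qualifies.

2. **The queues at which a given prior works** (Theorem 5.4). Assume only the second condition, a stable queue and finite service variance. The posterior is then asymptotically normal without truncation. Its limit agrees with the sampling limit of its centre if and only if
$$\Big(\int_t^\infty\bar G_0(s)\,ds\Big)^2\int_0^t\frac{c\,dH}{\bar G_0}\longrightarrow0 .$$
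For exponential $H$ and constant $\beta$ this means $t^3\bar G_0(t)\to0$. Under that prior, a tail $\bar G_0(t)\asymp t^{-a}$ with $2<a<3$ gives an error of exact order $n^{-(a-1)/(a+1)}$, and the coverage of credible bands tends to zero.

3. **Consistency** (Section 4). The consistency theorem of RW is false as stated. If $\beta$ is bounded away from zero and infinity, an exponential moment of $H$ restores it, and no weaker moment condition does. If only $\beta\ge1$ is assumed, it can fail even when $(1-H)/\bar G_0$ is uniformly as close to one as desired.

The martingale treatment of the tail follows ideas of Gill (1983) for the product-limit estimator. Counterexamples built along sparse sequences of sample sizes go back, in this subject, to Freedman (1963). The criterion in the second result resembles Muckenhoupt's (1972) condition for weighted Hardy inequalities.

Section 2 fixes the queueing model. Section 3 describes the priors and derives finite-sample bounds for the posterior. Consistency is treated in Section 4, and posterior normality and the main lower bound in Section 5.

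## 2 The Queueing Model

Customers arrive in a Poisson stream of rate $\lambda$ and are served in order of arrival by one server. Service times are i.i.d. with distribution function $G$ and mean $\mu$. The traffic intensity is $\rho=\lambda\mu$. Put
$$\psi(u)=\int_0^u\bar G(t)\,dt,\quad u\in[0,\infty],\qquad \mathcal Lf(z)=\int_0^\infty ze^{-zu}f(u)\,du,\quad z>0 .$$
All norms are supremum norms, so $\|\mathcal Lf\|\le\|f\|$.

For $\rho<1$, the Pollaczek–Khinchine formula gives the Laplace–Stieltjes transform of the stationary waiting time as
$$w=\Phi(\lambda,\psi):=\frac{1-\lambda\psi(\infty)}{1-\lambda\mathcal L\psi}.$$
For $\rho\ge1$ we set $w=0$. True values carry the index $0$. Since $w(\infty)=(1-\rho)^+$, we have for $\rho_0<1$
$$\|w-w_0\|\ge\min\{|\rho-\rho_0|,\,1-\rho_0\}.\tag{2.1}$$

At $(\lambda_0,\psi_0)$ the denominator of $\Phi$ is at least $1-\rho_0$. Hence, if $\rho_0<1$, the map $\Phi$ is continuously Fréchet differentiable near this point of $\mathbb R\times C[0,\infty]$. Its derivative there is
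$$\Phi'(l,f)=\frac{w_0\,(l\,\mathcal L\psi_0+\lambda_0\mathcal Lf)-l\mu_0-\lambda_0f(\infty)}{1-\lambda_0\mathcal L\psi_0}.$$

Let $\mathcal G_p$ be the class of continuous distributions $G_0$ on $(0,\infty)$ with $\bar G_0>0$ everywhere and a finite $p$-th moment. We observe inter-arrival times $A_1,\dots,A_n$ and, independently, service times $S_1,\dots,S_n$ with average $\bar S_n$ and maximum $S_n^*$. If $G_0\in\mathcal G_p$, then almost surely $S_n^*\to\infty$ and $S_n^*=o(n^{1/p})$.

Let $\psi_n(u)=n^{-1}\sum_i(S_i\wedge u)$. The functions $s\mapsto s\wedge u$ have nested subgraphs and envelope $s$. For $G_0\in\mathcal G_2$ they therefore form a Donsker class [van der Vaart and Wellner (1996), Theorems 2.5.2 and 2.6.7]. Thus
$$\sqrt n(\psi_n-\psi_0)\Rightarrow Z\quad\text{in }C[0,\infty],\tag{2.2}$$
where $Z$ is centred Gaussian with covariance $\operatorname{Cov}(S_1\wedge u,S_1\wedge v)$. With $\xi$ standard normal and independent of $Z$, define
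$$\mathcal Z=\Phi'(\lambda_0\xi,Z).$$
This is the root-$n$ limit of the empirical plug-in estimator of $w_0$, and it serves as our benchmark.

## 3 Prior Assignments and Estimators

The arrival rate and the service time distribution receive independent priors, so their posteriors are independent too. We write $\Pi_n,\mathbb E_n$ for the posterior and $\mathbb P,\mathbb E$ for the sampling law.

### 3.1 Arrival Rate

Under a $\Gamma(a_1,a_2)$ prior, the posterior of $\lambda$ is $\Gamma(a_1+n,a_2+\sum_iA_i)$. Call its mean $\hat\lambda_n$. By the central limit theorem, $\sqrt n(\hat\lambda_n-\lambda_0)\Rightarrow\lambda_0\xi$. Almost surely, the posterior law of $\sqrt n(\lambda-\hat\lambda_n)$ has the same limit.

### 3.2 Service Time Distribution

Let $G\sim BS(c,H)$. **Throughout, $c$ is continuous and positive on $[0,\infty)$, and $H$ has a continuous positive density on $[0,\infty)$ and a finite mean.** Put
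$$\Lambda=-\log\bar H,\qquad\beta=c\bar H,\qquad\alpha(t)=\int_0^tc\,dH=\int_0^t\beta\,d\Lambda,$$
$$\beta^*(t)=\max_{s\le t}\beta(s),\qquad e_H(t)=\frac1{\bar H(t)}\int_t^\infty\bar H(s)\,ds .$$
The cumulative hazard of $G$ is then a beta process with mean $\Lambda$ and concentration $\beta$.

By a *sample* $x$ of size $n$ we mean $n$ distinct positive numbers, with average $\bar x$ and maximum $x^*$. Let $M(t)=\#\{i:x_i>t\}$ and $r_i=\beta(x_i)+M(x_i)$. We use the standard conjugate version of the posterior [Hjort (1990); Walker and Muliere (1997), Theorem 4]. Under it,
$$-\log\bar G(t)=Y(t)+J(t),\qquad J(t)=\sum_{x_i\le t}\frac{E_i}{r_i}.\tag{3.1}$$
Here the $E_i$ are independent standard exponential variables. The process $Y$ is independent of them, and is an increasing additive process without drift whose Lévy measure is
$$\frac{e^{-v(\beta(s)+M(s))}}{1-e^{-v}}\,dv\,d\alpha(s),\qquad v,s>0 .$$

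Consequently the posterior mean of $\bar G(t)$ is
$$\bar G_x(t)=e^{-B(t)}P(t),\qquad B(t)=\int_0^t\frac{d\alpha}{\beta+M},\qquad P(t)=\prod_{x_i\le t}\frac{r_i}{r_i+1}.\tag{3.2}$$
The posterior mean of $\mu$ is $\hat\mu_x=\int_0^\infty\bar G_x$. When $x=(S_1,\dots,S_n)$ we replace the index $x$ by $n$.

**Lemma 3.1.** *For every sample $x$ of size $n$ the following hold.*

*(a) For all $t$, $M(t)\le nP(t)\le M(t)+\beta^*(t)$ and $-\alpha(t)\le n\bar G_x(t)-M(t)\le\beta^*(t)$.*

*(b) $\int_{x^*}^\infty\bar G_x\le n^{-1}(1+\beta^*(x^*))\,\beta(x^*)\,e_H(x^*)\,e^{-B(x^*)}$.*

*(c) For $s\le t<x^*$, $\operatorname{Cov}_x(\bar G(s),\bar G(t))\le(1+\beta^*(t))^2M(t)/n^2$.*

*Proof.* (a) The numbers $M(x_i)$ with $x_i\le t$ are $n-1,\dots,M(t)$. Replacing $\beta$ by $0$ or by $\beta^*(t)$ makes the product $P(t)$ telescope, which gives the first claim. The second follows because $M(t)(1-e^{-B(t)})\le M(t)B(t)\le\alpha(t)$.

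(b) Beyond $x^*$ we have $dB=d\Lambda$, so the integral equals $\bar G_x(x^*)e_H(x^*)$. The last factor of $P(x^*)$ is at most $\beta(x^*)$, and (a) bounds the product of the others.

(c) By independence of increments, $X=\bar G/\bar G_x$ is a posterior martingale with mean one. From (3.1),
$$\mathbb E_xX(s)^2=\exp\Big\{\int_0^s\frac{d\alpha}{(\beta+M)(\beta+M+1)}\Big\}\prod_{x_i\le s}\frac{(r_i+1)^2}{r_i(r_i+2)}.$$
Put $m=M(s)\ge1$. The product is at most $\prod_{j\ge m}\frac{(j+1)^2}{j(j+2)}=\frac{m+1}m$. The exponential is at most $e^{B(s)/(m+1)}$, which by convexity is at most $(m+e^{B(s)})/(m+1)$.

Hence $\operatorname{Var}_xX(s)\le e^{B(s)}/m$, and
$$\operatorname{Cov}_x(\bar G(s),\bar G(t))=\bar G_x(s)\bar G_x(t)\operatorname{Var}_xX(s)\le\frac{P(s)P(t)}{M(s)}.$$
Now apply (a). ∎

With $\gamma(T)=1+\alpha(T)+\beta^*(T)$, parts (a) and (c) give
$$\mathbb E_x|\bar G(t)-M(t)/n|\le2\gamma(T)/\sqrt n,\qquad t\le T<x^*.\tag{3.3}$$

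### 3.3 Estimators for Queueing Characteristics

As in RW, posterior means are inserted into the Pollaczek–Khinchine formula:
$$\hat\psi_n(u)=\int_0^u\bar G_n,\qquad\hat\rho_n=\hat\lambda_n\hat\mu_n,\qquad w_n^*=\Phi(\hat\lambda_n,\hat\psi_n).$$
If $\hat\rho_n\ge1$ we set $w_n^*=0$.

The following tail condition on the prior will recur:
$$c(t)\int_t^\infty s\,dH(s)=O(t),\qquad t\to\infty.\tag{T}$$
Its left side equals $\beta(t)(t+e_H(t))$. So (T) says that $\beta$ is bounded and $\beta(t)e_H(t)=O(t)$.

Condition (T) holds if $c$ is bounded. It also holds if $\beta$ is bounded and $\liminf_{t\to\infty} t\Lambda'(t)>1$, since then $e_H(t)=O(t)$. This covers guesses with exponential, Weibull, lognormal or Pareto tails.

## 4 Consistency Results

The mean is not continuous in the uniform distance between distribution functions. Consistency for $\rho$ and $w$ therefore requires control of the posterior tail. We give sufficient conditions first and then show why they are needed.

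**Proposition 4.1.** *Assume one of the following:*

- *condition (T); or*
- *$0<\inf\beta\le\sup\beta<\infty$ and $\int e^{\theta t}dH(t)<\infty$ for some $\theta>0$.*

*Then $\mathbb E_n\int_0^\infty|\bar G-\bar G_0|\to0$ almost surely for every $G_0\in\mathcal G_1$. In particular $\hat\psi_n\to\psi_0$ uniformly, and the posteriors of $\mu$, of $\rho$ and, if $\rho_0<1$, of $w$ are consistent.*

*Proof.* By (3.3) and the Glivenko–Cantelli theorem, the integral over $[0,T]$ tends to zero for each $T$. It remains to show that $\limsup_n\int_T^\infty\bar G_n\to0$ as $T\to\infty$.

Let $b=\sup\beta$. Once $S_n^*>T$, Lemma 3.1 gives
$$\int_T^\infty\bar G_n\le\frac{1+b}n\sum_i(S_i-T)^++\frac{1+b}n\,\beta(S_n^*)e_H(S_n^*)e^{-B(S_n^*)}.$$
The first term tends to $(1+b)\mathbb E(S_1-T)^+$. Under (T) the second is $O(S_n^*/n)=o(1)$.

In the other case $\bar H(s)\le Ce^{-\theta s}$, and so
$$e_H(t)\le\int_0^\infty\min\{1,Ce^{\Lambda(t)-\theta s}\}\,ds\le C'(1+\Lambda(t)).$$
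With $b_0=\inf\beta$, the definition of $B$ gives $\Lambda(S_n^*)\le\Lambda(T)+(1+M(T)/b_0)B(S_n^*)$. Since $Be^{-B}\le1$, the second term has upper limit at most $C''\bar G_0(T)$, where $C''$ does not depend on $T$. ∎

The exponential moment cannot be weakened, even for constant $\beta$ and a prescribed true distribution.

**Theorem 4.2.** *Let $G_0\in\mathcal G_1$, and let $\phi\ge1$ be nondecreasing with $\liminf_{t\to\infty}t^{-1}\log\phi(t)=0$. There are a prior with $\beta\equiv1$ and $\int\phi\,dH<\infty$, and integers $n_k\to\infty$, such that almost surely $\Pi_{n_k}(\mu>L)\to1$ for every $L$.*

*Proof.* Multiplying $\phi$ by $1+t^2$, we may assume $\phi(t)\ge t^2$. We construct $\Lambda$, with a continuous positive derivative, on successive intervals.

Put $t_0=0$ and suppose $\Lambda$ is defined on $[0,t_{k-1}]$. Write $s_k=t_{k-1}+1$. For $t_k>s_k$ put
$$n_k=\lfloor t_k/k\rfloor,\qquad h_k=k+\log\phi(t_k+1).$$
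By the assumption on $\phi$, we can choose $t_k$ so that
$$\Lambda(t_{k-1})+h_k\le n_k\bar G_0(s_k)/k.\tag{4.1}$$
Let $\Lambda$ increase by $h_k$ on $[t_{k-1},s_k]$ and by $1/k$ on $[s_k,t_k]$. Then $H$ gives $(s_k,s_{k+1}]$ mass at most $e^{-h_k}$. Hence $\int\phi\,dH\le\phi(1)+\sum_ke^{-k}<\infty$.

Take $n=n_k$. By (4.1), $n\bar G_0(s_k)\ge k^2$. Chebyshev's inequality and the Borel–Cantelli lemma show that, almost surely, $M(s_k)\ge n\bar G_0(s_k)/2$ for large $k$. Then $B(t_k)\le3/k$, again by (4.1). Therefore $e^{-Y(t_k)}\to1$ in posterior probability.

Since $\beta\equiv1$, the variable $J(\infty)$ has the law of $\sum_{i\le n}E_i/i$. So $e^{-J(\infty)}$ is distributed as the minimum of $n$ independent uniform variables, and $ne^{-J(\infty)}$ has a standard exponential limit. The claim follows from
$$\mu\ge t_k\bar G(t_k)\ge k\,e^{-Y(t_k)}\,ne^{-J(\infty)}.\qquad∎$$

Without an upper bound on $\beta$, even an almost perfect prior guess gives no protection. The failure can then occur along the whole sequence of sample sizes.

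**Theorem 4.3.** *Let $G_0\in\mathcal G_1$ and $\epsilon>0$. There is a prior with $\beta\ge1$ and $e^{-\epsilon}\le\bar H/\bar G_0\le e^\epsilon$ on $[0,\infty)$ such that, almost surely, $\Pi_n(\mu>L)\to1$ for every $L$. In particular, $\Pi_n(\rho<1)\to0$ almost surely for every $\lambda_0>0$.*

*Proof.* We place the prior hazard where the data are trusted, and make the prior very precise where its hazard is almost zero.

Choose $0=u_0<u_1<\cdots$ with $\bar G_0(u_k)=e^{-k\epsilon}$. Inside $(u_k,u_{k+1})$ take an open interval $U_k$ with $G_0(U_k)\le2^{-k}\bar G_0(u_{k+1})$. Take a nondegenerate compact interval $U_k'\subset U_k$. Choose $\Lambda$ with a continuous positive derivative such that $\Lambda(u_k)=k\epsilon$ and $\Lambda$ increases by at most $2^{-k}$ on $[u_k,u_{k+1}]\setminus U_k'$. The bounds on $\bar H/\bar G_0$ follow.

Put $k_n=\lfloor(\log n)/(4\epsilon)\rfloor$ and $t_n=u_{k_n}$, so that $t_n\to\infty$. Choose integers $j_n\le k_n$ tending to infinity so slowly that $t_ne^{-\epsilon j_n}\to\infty$. For each $k$, only finitely many $n$ satisfy $j_n\le k$. Hence there is a continuous $\beta\ge1$ such that

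- $\beta=1$ on every $U_k'$, and
- $\beta\ge n$ on $[u_k,u_{k+1}]\setminus U_k$ whenever $k\ge j_n$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely $\|M-n\bar G_0\|\le\sqrt{n\log n}$ for large $n$. On $[0,t_n]$ we then have $M\ge n\bar G_0/2\ge n^{3/4}/2$. We bound three contributions to $-\log\bar G(t_n)$.

First, $v/(1-e^{-v})\le1+v$ and $\beta+M\ge1$, so
$$\mathbb E_nY(t_n)\le2B(t_n)\le2\Big(\sum_k2^{-k}+\frac{\Lambda(t_n)}{M(t_n)}\Big)=O(1).$$

Second, $J(u_{j_n})$ has posterior mean at most $1+\log(n/M(u_{j_n}))\le\epsilon j_n+2$. Its variance is at most $\sum_ii^{-2}$.

Third, an observation in $(u_{j_n},t_n]$ outside the sets $U_k$ has $r_i\ge n$. Hence
$$\mathbb E_n[J(t_n)-J(u_{j_n})]\le1+\sum_{k<k_n}\frac{nG_0(U_k)+2\sqrt{n\log n}}{n\bar G_0(u_{k+1})/2}=O(1).$$

Thus $(-\log\bar G(t_n)-\epsilon j_n)^+$ has bounded posterior mean. Since $\mu\ge t_n\bar G(t_n)$ and $t_ne^{-\epsilon j_n}\to\infty$, the theorem follows. ∎

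**Remark 1.** Take $G_0$ exponential. The prior of Theorem 4.3 then satisfies all hypotheses of Lemma 4.7, Theorem 4.9, Corollary 4.10 and Theorem 4.11 of RW, and their conclusions fail. The proof of their Lemma 4.7 passes to the limit under an integral over $[0,\infty)$ by monotone convergence, but the integrands need not be monotone in $n$. Proposition 4.1 gives conditions under which this passage is valid.

## 5 Posterior Normality

A normal limit for the posterior around $w_n^*$ describes its shape. It justifies credible sets only if $w_n^*$ fluctuates around $w_0$ in the same way.

**Definition 1.** Let $G_0\in\mathcal G_2$ and $\rho_0<1$. The posterior is *calibrated* at $(\lambda_0,G_0)$ if both of the following hold in the supremum norm:

- almost surely, the posterior law of $\sqrt n(w-w_n^*)$ converges weakly to the law of $\mathcal Z$;
- $\sqrt n(w_n^*-w_0)\Rightarrow\mathcal Z$.

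The *credible band* of level $\pi\in(0,1)$ is the ball around $w_n^*$ whose radius is the posterior $\pi$-quantile of $\|w-w_n^*\|$. Under calibration its coverage tends to $\pi$, because the Gaussian norm $\|\mathcal Z\|$ has a continuous, strictly increasing distribution function on $[0,\infty)$.

We start from the known result on compact intervals, stated for uncensored data and the priors of Section 3.2.

**Theorem 5.1** [Kim and Lee (2004), Corollary 1 and Example 1]. *Let $G_0\in\mathcal G_1$ and $T<\infty$. Almost surely, the posterior law of $\sqrt n(\bar G-M/n)$ converges weakly in $(D[0,T],\|\cdot\|)$ to a centred Gaussian process with covariance $G_0(s)\bar G_0(t)$ for $s\le t$.*

The next result removes the truncation as far as the shape of the posterior is concerned.

**Proposition 5.2.** *Assume (T) and $G_0\in\mathcal G_2$. Almost surely, the posterior law of $\sqrt n(\psi-\hat\psi_n)$ converges to the law of $Z$ in $C[0,\infty]$. In particular, that of $\sqrt n(\mu-\hat\mu_n)$ converges to $N(0,\operatorname{Var}S_1)$. If $\rho_0<1$, that of $\sqrt n(w-w_n^*)$ converges to the law of $\mathcal Z$.*

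*Proof.* Theorem 5.1 and Lemma 3.1(a) give convergence on $[0,T]$ for every integer $T$. By Lemma 3.1(b) and (T),
$$\sqrt n\,\mathbb E_n\int_{S_n^*}^\infty|\bar G-\bar G_n|=O(S_n^*/\sqrt n)\to0 .$$

For the intermediate range $T\le u\le S_n^*$ put
$$F(u)=\int_T^u(\bar G-\bar G_n),\qquad R(u)=\int_u^{S_n^*}\bar G_n .$$
Since $X=\bar G/\bar G_n$ is a posterior martingale,
$$N(u):=\mathbb E_n[F(S_n^*)\mid\bar G(s),\,s\le u]=F(u)+(X(u)-1)R(u).$$
Differentiation gives $(F/R)'=N\cdot(1/R)'$ almost everywhere on $[T,S_n^*)$. As $F(T)=0$ and $1/R$ increases, it follows that $\sup|F|\le\sup|N|$.

Let $b=\sup\beta$. Doob's inequality and Lemma 3.1(c) yield
$$n\,\mathbb E_n\sup_uF(u)^2\le4n\operatorname{Var}_nF(S_n^*)\le\frac{4(1+b)^2}n\sum_i\big((S_i-T)^+\big)^2 .$$
The almost sure limit of the right side vanishes as $T\to\infty$. Also $Z(\cdot\wedge T)\to Z$ uniformly. Convergence in $C[0,\infty]$ follows [Billingsley (1999), Theorem 3.2].

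Finally, $(\hat\lambda_n,\hat\psi_n)\to(\lambda_0,\psi_0)$ by Proposition 4.1. The claim for $w$ follows from Section 3.1 and the continuous differentiability of $\Phi$. ∎

We turn to the centre. The factor $e^{-B}$ in (3.2) removes mass from the largest observations. Its effect on the mean is
$$\Delta_n=\frac1n\int_0^\infty(1-e^{-B(t)})M(t)\,dt\ge0 .$$
To measure it, define
$$V(t)=\int_0^t\frac{d\alpha}{\bar G_0},\qquad I(t)=\int_t^\infty\bar G_0,\qquad K(t)=V(t)I(t)^2 .$$
Put $\delta(v)=I(V^{-1}(v))$ for $v<V(\infty)$, and $\delta(v)=0$ otherwise. The Cauchy–Schwarz inequality gives
$$I(t)^2\le\bar G_0(t)\,\mathbb E[S_1^2;S_1>t].\tag{5.1}$$

**Lemma 5.3.** *Assume (T) and $G_0\in\mathcal G_2$.*

*(a) Almost surely, $\|\hat\psi_n-\psi_n\|\le\Delta_n+o(n^{-1/2})$ and $\hat\mu_n=\bar S_n-\Delta_n+o(n^{-1/2})$.*

*(b) $\mathbb E\Delta_n\le n^{-1}\int_0^n\delta(v)\,dv$.*

*(c) Along any sequence $n\to\infty$ on which $\sqrt n\,\delta(n)$ stays away from zero, $\mathbb P(\Delta_n\ge\delta(n)/3)\to1$.*

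*Proof.* (a) By Lemma 3.1(a), the function $\bar G_n-e^{-B}M/n$ lies between $0$ and $(\sup\beta)/n$. By Lemma 3.1(b) and (T), its integral over $[0,\infty)$ is therefore $O(S_n^*/n)=o(n^{-1/2})$. Since $\psi_n(u)=\int_0^uM/n$, both claims follow.

(b) For $s\le t$ we have $\mathbb E[M(t)\mid M(s)]=M(s)\bar G_0(t)/\bar G_0(s)$. Hence $\mathbb E[M(t)B(t)]\le\bar G_0(t)V(t)$. Using $1-e^{-B}\le\min\{1,B\}$ and Fubini's theorem,
$$\mathbb E\Delta_n\le\int_0^\infty\bar G_0(t)\min\{1,V(t)/n\}\,dt=\frac1n\int_0^n\delta(v)\,dv .$$

(c) Put $t_n=V^{-1}(n)\to\infty$ and $\epsilon_n=\mathbb E[S_1^2;S_1>t_n]\to0$. By (5.1), $n\bar G_0(t_n)\ge n\delta(n)^2/\epsilon_n\to\infty$.

The process $M/(n\bar G_0)$ is a martingale with mean one, and its variance at $t_n$ is at most $1/(n\bar G_0(t_n))$. By Doob's inequality and the boundedness of $\beta$, with probability tending to one $\beta+M\le2n\bar G_0$ on $[0,t_n]$. On that event $B(t_n)\ge V(t_n)/(2n)=1/2$, and so
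$$\Delta_n\ge(1-e^{-1/2})\,\frac1n\sum_i(S_i-t_n)^+ .$$
The average has mean $\delta(n)$ and variance at most $\epsilon_n/n=o(\delta(n)^2)$. Finally, $1-e^{-1/2}>1/3$. ∎

**Theorem 5.4.** *Assume (T), $G_0\in\mathcal G_2$ and $\rho_0<1$.*

*(i) The posterior is calibrated if and only if $K(t)\to0$ as $t\to\infty$.*

*(ii) $\sqrt n\|w_n^*-w_0\|$ is bounded in probability if and only if $K$ is bounded.*

*(iii) If $K(t)\to\infty$, then $\Pi_n(\rho\ge\rho_0-L/\sqrt n)\to0$ in probability for every $L$. At every level, the coverage of the credible band for $w$ and of the equal-tailed credible interval for $\rho$ tends to zero.*

*Proof.* For $v<V(\infty)$ we have $v\delta(v)^2=K(V^{-1}(v))$, and always $\delta\le\mu_0$. By Lemma 5.3(b), $\mathbb E\Delta_n$ is therefore $o(n^{-1/2})$ if $K\to0$, and $O(n^{-1/2})$ if $K$ is bounded. Sufficiency in (i) and (ii) follows from Lemma 5.3(a), (2.2), the differentiability of $\Phi$ and Proposition 5.2.

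For the converses, note that $\hat\rho_n\to\rho_0<1$ almost surely. By Lemma 5.3(a),
$$\sqrt n\,(w_n^*(\infty)-w_0(\infty))=\sqrt n(\rho_0-\hat\lambda_n\bar S_n)+\hat\lambda_n\sqrt n\,\Delta_n+o(1).\tag{5.2}$$
The first term on the right converges in law to the centred normal variable $\mathcal Z(\infty)$.

Suppose $\ell=\limsup_{t\to\infty} K(t)\in(0,\infty]$. Then $V(\infty)=\infty$. Take $s_j\to\infty$ with $K(s_j)\to\ell$, and put $n_j=\lfloor V(s_j)\rfloor$. Since $\delta$ decreases, $\liminf_jn_j\delta(n_j)^2\ge\ell$.

By Lemma 5.3(c), along $n_j$ the second term of (5.2) exceeds a positive constant with probability tending to one. This rules out the limit $\mathcal Z(\infty)$. If $\ell=\infty$, that term tends to infinity in probability. This proves necessity in (i) and (ii).

If $K\to\infty$, then $n\delta(n)^2\to\infty$ along all $n$. Hence $\sqrt n(\rho_0-\hat\rho_n)\to\infty$ in probability. By Proposition 5.2, the posterior laws of $\sqrt n(\rho-\hat\rho_n)$ and $\sqrt n\|w-w_n^*\|$ are tight. This gives (iii). ∎

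For the usual prior guesses the criterion reduces to a condition on the tail of $G_0$. The exponential guess, which centres the prior at an M/M/1 queue, is the case $\kappa=1$ below.

**Corollary 5.5.** *Let $0<\inf\beta\le\sup\beta<\infty$, and let $\Lambda'(t)\asymp t^{\kappa-1}$ as $t\to\infty$ for some $\kappa>0$. Let $G_0\in\mathcal G_2$ and $\rho_0<1$. The posterior is calibrated if and only if*
$$t^{\kappa+2}\bar G_0(t)\to0 .$$
*If $\bar G_0(t)\asymp t^{-a}$ with $2<a<\kappa+2$, then Theorem 5.4(iii) applies, and $\|w_n^*-w_0\|$ has exact order $n^{-(a-1)/(a+\kappa)}$ in probability.*

*Proof.* Condition (T) holds because $t\Lambda'(t)\to\infty$. Put $p=\kappa+2$ and $f(t)=t^p\bar G_0(t)$.

Suppose that $t$ is large and $f\le\epsilon$ on $[t,\infty)$. Then $V(t)\le Ct^\kappa/\bar G_0(t)$ and
$$I(t)\le\int_0^\infty\min\{\bar G_0(t),\epsilon s^{-p}\}\,ds=\frac p{p-1}\,\epsilon^{1/p}\bar G_0(t)^{1-1/p}.$$
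Hence $K(t)\le C'\epsilon^{2/p}f(t)^{\kappa/p}\le C'\epsilon$. So $f\to0$ implies $K\to0$.

Conversely, for large $t$ we have $V(2t)\ge C^{-1}t^\kappa/\bar G_0(t)$ and $I(2t)\ge2t\bar G_0(4t)$. If $K\to0$, then for each $\epsilon>0$ we obtain $f(4t)^2\le\epsilon f(t)$ for all large $t$. In particular $f(4t)\le\max\{\epsilon,f(t)\}$, so the continuous function $f$ is bounded. Taking upper limits gives $\limsup f\le\epsilon$. Thus $f\to0$.

If $\bar G_0(t)\asymp t^{-a}$, then $V(t)\asymp t^{a+\kappa}$ and $I(t)\asymp t^{1-a}$. So $K\to\infty$ and $\delta(v)\asymp v^{-(a-1)/(a+\kappa)}$, where $(a-1)/(a+\kappa)<1/2$. Lemma 5.3(a),(b) gives the upper bound on the error. Lemma 5.3(c) and (5.2) give the lower bound. ∎

One might hope to avoid the loss through a heavier prior guess or an unbounded $\beta$. To decide this we drop (T). Consider the condition
$$\int_0^\infty c\,dH<\infty\quad\text{and (T) holds.}\tag{U}$$
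The next lemma shows that a prior violating (U) misjudges the mean of some remote cluster of observations by a fixed fraction, however large the cluster is.

**Lemma 5.6.** *Suppose (U) fails, and let $\eta\in(0,1/2)$. For every sufficiently large integer $m$ there are arbitrarily large $t$, each with a probability density $q$ on $[t,3t]$, such that the following holds. For every integer $j\in[m,3m]$, an i.i.d. sample $y$ of size $j$ from $q$ satisfies*
$$|\hat\mu_y-\bar y|\ge t/5$$
*with probability at least $1-\eta$. If $\int(\beta\wedge1)\,d\Lambda=\infty$, one can arrange that $\hat\mu_y\le\eta t$ almost surely.*

*Proof.* Put $B_j(t)=\int_0^td\alpha/(\beta+j)$. Let $y$ consist of $j$ points in $[t,t+\tau]$. By (3.2), as $\tau\to0$, the value $\hat\mu_y$ tends uniformly in $y$ to
$$\nu_j(t)=\int_0^te^{-B_j(s)}ds+e^{-B_j(t)}\frac{\beta(t)}{\beta(t)+j}\,e_H(t).\tag{5.3}$$
For $j\ge1$, the ratio $\beta/(\beta+j)$ lies between $(\beta\wedge1)/(j+1)$ and $\beta\wedge1$. We distinguish three cases.

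*Case 1: $\int(\beta\wedge1)\,d\Lambda=\infty$.* Put $l=3m$. Then $B_l(\infty)=\infty$, so the first term of $\nu_l(t)$ is $o(t)$.

Suppose the second term were at least $\epsilon t$ for some $\epsilon>0$ and all $t\ge t_0$. Since $\bar H(t)e_H(t)\le\int_t^\infty s\,dH(s)$, we would obtain
$$1\ge\int_{t_0}^\infty e^{-B_l}dB_l\ge\epsilon\int_{t_0}^\infty\frac{t\,d\Lambda(t)}{e_H(t)}\ge\epsilon\int_{t_0}^\infty\frac{t\,dH(t)}{\int_t^\infty s\,dH(s)}=\infty .$$
The last integral diverges because it is the total increase of $-\log\int_t^\infty s\,dH(s)$.

Hence $\liminf_{t\to\infty}\nu_l(t)/t=0$. Moreover $\nu_j\le3\nu_l$ for $m\le j\le l$. Choose a large $t$ with $3\nu_l(t)<\eta t$, and take $q$ uniform on a sufficiently short interval $[t,t+\tau]$. Then $\hat\mu_y\le\eta t$, while $\bar y\ge t$.

*Case 2: the integral is finite and $\beta$ is bounded.* Then $\int c\,dH<\infty$, so (T) fails. This means $\limsup_{t\to\infty}\beta(t)e_H(t)/t=\infty$. Since $B_j\le B_1(\infty)<\infty$, (5.3) gives arbitrarily large $t$ with $\nu_j(t)>4t$ for all $m\le j\le3m$. Take $q$ uniform on a sufficiently short interval $[t,t+\tau]$.

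*Case 3: the integral is finite and $\beta$ is unbounded.* By dominated convergence, $B_j(\infty)\to0$ as $j\to\infty$. Choose a large $t$ and $\tau\le t/20$ with $\beta\ge300m$ on $[t,t+\tau]$. Take $q$ uniform on $[t,t+\tau]\cup[2t,2t+\tau]$.

For large $m$, with probability at least $1-\eta$, the second interval receives a fraction between $0.4$ and $0.6$ of the points. On that event $\bar y\le1.65t$. On the other hand, (3.2) gives
$$\hat\mu_y\ge2t\,\bar G_y(2t)\ge2t\,e^{-B_{0.4m}(\infty)}\frac{300m}{303m}\ge1.9t$$
for large $m$. ∎

We can now give the main theorem. It covers every prior of Section 3.2, with no further condition on $\beta$ or $H$.

**Theorem 5.7.** *The following are equivalent.*

*(i) The posterior is calibrated for every $G_0\in\mathcal G_2$ and every $\lambda_0<1/\mu_0$.*

*(ii) $\sqrt n\|w_n^*-w_0\|$ is bounded in probability for every such pair.*

*(iii) $\int_0^\infty c\,dH<\infty$ and $c(t)\int_t^\infty s\,dH(s)=O(t)$ as $t\to\infty$.*

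*If (iii) fails, there are an absolutely continuous $G_0\in\mathcal G_2$ and integers $n_k\to\infty$ such that, for every $\lambda_0<1/\mu_0$,*
$$\sqrt{n_k}\,\|w_{n_k}^*-w_0\|\to\infty\quad\text{in probability.}$$

*If $\inf\beta>0$, then (iii) fails, and $G_0$ and $n_k$ can be chosen so that, in addition, $\Pi_{n_k}(\rho\ge\rho_0-L/\sqrt{n_k})\to0$ in probability for every $L$.*

*Proof.* Under (iii), inequality (5.1) gives
$$K(t)\le\alpha(\infty)\,I(t)^2/\bar G_0(t)\le\alpha(\infty)\,\mathbb E[S_1^2;S_1>t]\to0 .$$
So Theorem 5.4 yields (i), and (i) clearly implies (ii). It remains to construct $G_0$ when (iii) fails.

*Construction.* Put $t_0=n_0=1$ and let $q_0$ be the uniform density on $[1,3]$. At step $k\ge1$, put $T_k=3t_{k-1}$ and $\gamma_k=\gamma(T_k)$. Apply Lemma 5.6 with $\eta=1/(k+2)$, choosing first $m_k$ and then $t_k$ and $q_k$, so that
$$m_k\ge8^k\gamma_k^2T_k^2,\qquad t_k\ge\max\{2kT_k,\,n_{k-1}\}.$$
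Put
$$p_k=2^{-k}t_k^{-2},\qquad n_k=\lceil2m_k/p_k\rceil .$$
With $p_0=1-\sum_{k\ge1}p_k$, let $G_0$ have density $\sum_{k\ge0}p_kq_k$. Its support is unbounded and $\sum_kp_kt_k^2<\infty$, so $G_0\in\mathcal G_2$. Moreover,
$$\sqrt{n_k}\,p_kt_k\ge(2^{-k}m_k)^{1/2}\ge2^k\gamma_kT_k.\tag{5.4}$$

*The data.* Take $n=n_k$ and $T=T_k$. The probability of an observation from a component beyond the $k$-th is at most $n_k\sum_{i>k}p_i\le2^{-k}$. The number $j$ of observations from $q_k$ is binomial, with mean between $2m_k$ and $2m_k+1$.

Hence, with probability tending to one, the observations exceeding $T$ are exactly those from $q_k$, their number satisfies $m_k\le j\le3m_k$, and they form a sample $y$ for which the conclusion of Lemma 5.6 holds. We work on this event. There $p_k/3\le j/n\le3p_k/2$.

*The estimator.* By (3.2), for $s\ge T$,
$$\bar G_n(s)/\bar G_n(T)=\bar G_y(s)/\bar G_y(T).$$
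By Lemma 3.1(a), both $n\bar G_n(T)$ and $j\bar G_y(T)$ differ from $j$ by at most $\gamma_k=o(j)$. Since $T=o(t_k)$,
$$\int_T^\infty\bar G_n=(1+o(1))\,\frac jn\,\big(\hat\mu_y+o(t_k)\big),\qquad\int_T^\infty\frac Mn=\frac jn(\bar y-T).\tag{5.5}$$
The corresponding integrals over $[0,T]$ differ by at most $\gamma_kT/n=o(jt_k/n)$. As $\bar y\le3t_k$, we obtain
$$\hat\mu_n-\bar S_n=\frac jn\Big[(1+o(1))(\hat\mu_y-\bar y)+o(t_k)\Big].$$

Thus $|\hat\mu_n-\bar S_n|\ge p_kt_k/20$ for large $k$. Now $\hat\lambda_n\bar S_n-\rho_0=O_{\mathbb P}(n^{-1/2})$, so (5.4) shows that $\sqrt n\,|\hat\rho_n-\rho_0|\to\infty$ in probability. By (2.1), the same holds for $\sqrt n\,\|w_n^*-w_0\|$. In particular (ii) fails.

*The posterior.* If $\inf\beta>0$, then $\int(\beta\wedge1)\,d\Lambda=\infty$. So (iii) fails, and we may take $\hat\mu_y\le t_k/(k+2)$. By (5.5), (3.3) and (5.4),
$$\mathbb E_n\int_T^\infty\bar G=o(p_kt_k),\qquad\mathbb E_n\int_0^T\Big|\bar G-\frac Mn\Big|\le\frac{2\gamma_kT}{\sqrt n}=o(p_kt_k).$$
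On the other hand, $\int_T^\infty M/n\ge p_kt_k/6$. Markov's inequality therefore gives
$$\Pi_n(\mu\le\bar S_n-p_kt_k/7)\to1 .$$
Under the joint law of data and posterior, $\lambda\to\lambda_0$ in probability and $\sqrt n(\lambda\bar S_n-\rho_0)$ is tight. The last claim now follows from (5.4). ∎

**Remark 2.** The lower bound of Theorem 5.7 holds along a subsequence, at a distribution built for the given prior. Corollary 5.5 shows that for standard priors the failure occurs along all sample sizes and at ordinary Pareto tails. For an exponential guess with constant $\beta$ and $\bar G_0(t)=(1+t)^{-5/2}$, the error has order $n^{-3/7}$, while the empirical plug-in estimator attains $n^{-1/2}$. The posterior errs on the optimistic side, since it understates the traffic intensity.

In practice, condition (U) is easy to meet. It holds whenever $c$ is bounded, which includes every Dirichlet prior of Section 3.2. For $\bar H(t)=e^{-t}$ and $c(t)=e^{\theta t}$, it holds exactly when $\theta<1$. The requirement $\beta\ge1$ of RW corresponds in this family to $\theta\ge1$.
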